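\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[authoryear]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\qmax}{q_{\max}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\E}{\mathbb{E}}

\title{Polylogarithmic Time or \#P-Hard:\\ Efficiency of CLUM and LMSR on Finite Betting Menus}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A combinatorial prediction market needs a market maker that can process trades without listing its exponentially many outcomes.
For the Constant Log Utility Market Maker (CLUM), Papireddygari, Wang, Waggoner and Pennock proved that pricing disjunctions is \#P-hard. They also gave an approximation algorithm whose oracle runs in logarithmic time on interval securities, and asked about other classes of securities.
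We classify pricing for every fixed finite \emph{menu}: a finite list of payoff functions and logical constraints that may be applied to arbitrary tuples of variables over a finite domain.
Under the uniform prior there are only two cases.
In the first, pricing an outcome to high precision is \#P-hard for both CLUM and the logarithmic market scoring rule (LMSR).
In the second, after polynomial preprocessing, each LMSR trade and each oracle update takes a \emph{constant} number of arithmetic operations, and each CLUM trade is charged to accuracy $\epsilon$ with a number of operations polylogarithmic in the volume and $1/\epsilon$.
The boundary is the balance condition of Cai, Chen and Lu, under which only polynomial time was known.
For menus that include all single-variable bets, changing the cost function does not remove the hard case.
There, every path-independent, arbitrage-free market maker with polynomially bounded loss needs time $m^{1/2-o(1)}$ per trade on markets of size $m$, assuming the Online Matrix-Vector conjecture.
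\end{abstract}

\section{Introduction}

An \emph{Automated Market Maker} (AMM) stands ready to take the other side of any trade at a price that it computes from the trades so far.
This is most valuable when the outcome is a long vector of related variables, such as the results of many elections, and few traders want the same security.
It is also where the computation is hardest, because a trade in one security can move the prices of all the others.

Two standards of efficiency appear in the literature.
The first is polynomial time.
\citet{chen2008} showed that the logarithmic market scoring rule (LMSR) of \citet{hanson} is \#P-hard to price even for bets on two Boolean events.
The second, which a busy exchange needs, is a time per trade that hardly grows with the market.
\citet{dudik} reach it for interval securities with a balanced search tree.
\citet{hossain} relate LMSR on general set systems to range searching, and measure time against the number of outcomes.
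\citet{pennockxia} identify the securities whose trades preserve a given decomposable Bayesian network.

\textit{Constant Log Utility Market Maker (CLUM):}
\citet{chenpennock} introduced a market maker that holds its expected log wealth fixed.
Its loss bound does not depend on the number of outcomes, and it is the prediction market form of the constant product rule used in decentralized finance \citep{frongillo}.
\citet{papi} began the study of its complexity.
They proved that pricing an outcome is \#P-hard when two-literal disjunctions are traded.
They also approximated the cost function using an oracle for the largest payout and the number of outcomes attaining it, and maintained this oracle in logarithmic time for intervals.
They ask for a characterization of the other classes of securities with an efficient oracle.

\textit{Counting constraint satisfaction:}
For a fixed finite menu of bets and logical constraints, the LMSR partition function is a weighted counting constraint satisfaction problem.
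Extending \citet{bulatov} and \citet{dyer}, \citet{ccl} proved that such a problem takes polynomial time if it is \emph{balanced}, and is \#P-hard otherwise.
This settles the first standard for LMSR but says nothing about the second.
Their algorithm computes a chain of conditional probabilities, one variable at a time, with no bound on how many of them a trade changes.
\citet{bmw} compile solution sets into small decision diagrams, but only for a proper subclass of the balanced constraint languages.

\textit{Our contributions:}
We show that for finite menus and the uniform prior, the two standards coincide unless $\mathrm{FP}=\#\mathrm{P}$.
\begin{itemize}
\item If the menu is not balanced, pricing an outcome to high precision is \#P-hard for CLUM as well as for LMSR (Theorem~\ref{thm:hard}).
\item If the menu is balanced, then after polynomial preprocessing, LMSR trades, LMSR security prices and the oracle of \citet{papi} all take $O(1)$ arithmetic operations (Theorem~\ref{thm:main}). This is the main result. It yields a deterministic implementation of CLUM, accurate to within $\epsilon$ times its subsidy, with a polylogarithmic number of operations per trade (Theorem~\ref{thm:clum}).
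\item If the menu is not balanced and includes all single-variable bets, then no path-independent, arbitrage-free market maker with polynomially bounded loss is fast, and neither is the oracle (Theorem~\ref{thm:all}). On markets of size $m$, the bound is $m^{1/2-o(1)}$ per trade under the Online Matrix-Vector conjecture. For deterministic algorithms it is $\Omega(\log m/\log\log m)$ unconditionally.
\end{itemize}
The main result rests on a structure theorem.
In a balanced market, the price distribution is a product of small tables and a factor that no trade can change.
Each security reads and writes only a bounded number of the tables, however densely the constraints connect the variables.
Gaps between constant and polynomial update time are known for database queries \citep{bks}. There the query is fixed and the data grows, whereas here the relations are fixed and the network of constraints grows.

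\subsection{Background}

Let $\Omega$ be a set of $N$ outcomes, and let $q(\omega)$ be the total amount owed to traders if $\omega$ occurs.
A cost-function market maker charges $C(q')-C(q)$ for a trade that moves the state from $q$ to $q'$.
LMSR with liquidity $b>0$ has
\[
C(q)=b\log Z,\qquad Z=\sum_{\omega\in\Omega}e^{q(\omega)/b},\qquad p_\omega=\frac{e^{q(\omega)/b}}{Z}.
\]
Write $\qmax$ and $q_{\min}$ for the extreme values of $q$.
CLUM with integer subsidy $C_0\ge1$ takes $C(q)$ to be the unique $C>\qmax$ with
\begin{equation}\label{eq:clum}
\frac1N\sum_{\omega\in\Omega}\log\bigl(C-q(\omega)\bigr)=\log C_0 .
\end{equation}
Thus $q_{\min}+C_0\le C(q)\le\qmax+C_0$.
Its prices $p_\omega$ sum to one and are proportional to $1/(C(q)-q(\omega))$.
In both mechanisms, the price of a security is its expected payoff under $p$.
The \emph{oracle} returns $\qmax$ and the number $s_{qmax}$ of outcomes attaining it.

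An arithmetic operation is one of $+,-,\times,\div,\exp,\log$ or a comparison.
We also bound the precision required.

\section{Computational Complexity}\label{sec:complexity}

This section defines menus and the balance condition, and proves the two lower bounds.

\subsection{Setting}

\begin{itemize}
\item A \emph{menu} $\Gamma$ consists of a finite domain $D$, finitely many relations on $D$, and finitely many payoff functions $f:D^r\to\mathbb{Z}_{\ge0}$, possibly of different arities. Rational payoffs reduce to this case by shifting and scaling. The menu is fixed, and constants in $O(\cdot)$ may depend on it.
\item A \emph{market} has $n$ variables with values in $D$ and a list of constraints. Each constraint applies a relation of $\Gamma$ to a tuple of variables, with repeats allowed. The outcome space $\Omega\subseteq D^n$ is the set of solutions, assumed nonempty.
\item The market lists securities $\phi_1,\dots,\phi_d$. Each applies a payoff function of $\Gamma$ to a tuple of variables. The set of these variables is the \emph{scope} $S_j$.
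\item The \emph{holdings} $w\in\mathbb{Z}^d$ start at zero and determine $q=\sum_j w_j\phi_j$. A \emph{trade} changes one $w_j$.
\item The \emph{size} $m$ is the total number of variables, constraints and securities. Listing every security that the menu allows keeps $m$ polynomial.
\item To \emph{price an outcome} is to compute $p_\omega$ to within $2^{-k}$, given a market, holdings, $C_0$ or a rational $b$, an outcome $\omega\in\Omega$, and $k$ in unary.
\end{itemize}

A nonnegative matrix is \emph{block-rank-one} if its positive entries form rectangles that share no row or column, and each rectangle has rank one.
A positive weight $F$ on a set $R\subseteq D^n$ is \emph{balanced} if, for all sets of variables $X$ and $Y$, possibly overlapping, the matrix
\begin{equation}\label{eq:matrix}
M(x,y)=\sum_{\omega\in R:\ \omega_X=x,\ \omega_Y=y}F(\omega)
\end{equation}
is block-rank-one.
In words, the signals $\omega_X$ and $\omega_Y$ of two traders are independent given what is common knowledge between them.

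\begin{definition}
A menu is \emph{balanced} if $2^{q}$ is balanced on $\Omega$ for every market and all nonnegative holdings.
\end{definition}

This is the condition of \citet{ccl}, applied to the relations of $\Gamma$, equality, and the functions $2^f$.
Here are some examples.
\begin{itemize}
\item A disjunction of two events gives the matrix $\left(\begin{smallmatrix}1&2\\2&2\end{smallmatrix}\right)$, so it is not balanced. More generally, a menu without relations is balanced exactly when each payoff is a sum of single-variable terms. The richer examples involve constraints.
\item Let $D$ be the leaves of a taxonomy. Allow all single-variable bets, and constraints saying that two variables lie in the same category at a given level. This menu is balanced, by induction on the depth: connected components are independent, and the variables of a component share their top category.
\item Let $D=\mathbb{G}\times\{0,1\}$ for a finite group $\mathbb{G}$. Allow constraints that put first components in a coset of a subgroup of $\mathbb{G}^r$, equalities between second components, and bets on one second component. The weight is the product of a uniform weight on a coset and of independent bits, so it is balanced.
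\end{itemize}

We use two known results on counting.
\begin{enumerate}
\item[(F1)] If a symmetric nonnegative rational matrix $A$ is not block-rank-one, then computing $\sum_\sigma\prod_{uv\in E}A(\sigma_u,\sigma_v)$ for an input graph is \#P-hard. The sum is over all labelings $\sigma$ of the vertices by indices of $A$ \citep{bg}.
\item[(F2)] Fix a finite set of relations. If the constant weight is balanced on the solution set of every system of constraints over it, then solutions can be counted in polynomial time \citep[Theorem~1]{ccl}.
\end{enumerate}

\subsection{Reduction}

Take a market with its holdings, sets of variables $X$ and $Y$, and a bipartite graph $G=(U,U',E)$ without isolated vertices.
The \emph{glued market} has one copy of the given market for each edge.
Copies on edges at the same $u\in U$ share their variables in $X$, and copies on edges at the same $v\in U'$ share their variables in $Y$.
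An outcome is a choice of one original outcome per edge, subject to these agreements.

\begin{theorem}\label{thm:hard}
If $\Gamma$ is not balanced, then pricing an outcome is \#P-hard for LMSR and for CLUM, even with nonnegative holdings.
\end{theorem}

\begin{proof}
Fix a market, holdings and $X,Y$ for which the matrix \eqref{eq:matrix} of $F=2^q$ is not block-rank-one.
In the market glued along $G$,
\[
\sum_{\omega\in\Omega}2^{q(\omega)}=\sum_{\sigma}\prod_{uv\in E}M(\sigma_u,\sigma_v)=:Z_M(G).
\]
Apply (F1) to $A=\left(\begin{smallmatrix}0&M\\M^{\top}&0\end{smallmatrix}\right)$.
On a connected graph with an edge, the sum in (F1) is zero if the graph is not bipartite, and is otherwise the sum of $Z_M$ over the two orderings of its sides.
Hence $Z_M$ is \#P-hard.

Repeating one original outcome on every edge gives a known outcome $\omega$ of the glued market.
Its LMSR price at $b=1/\log2$ is $2^{q(\omega)}/Z_M(G)$, and a close rational approximation of $b$ works as well.
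For CLUM, if $q$ is constant on the original market, then $p_\omega=1/N$ and $Z_M(G)=N2^{q(\omega)}$.

Otherwise we know two outcomes $\omega,\omega'$ with different payouts $a,a'$.
The glued payouts lie in $\{0,\dots,V\}$ for some $V=O(|E|)$.
Set $C_0=V+4|D|^nV^{V+1}$, and let $C=C(q)\in[C_0,C_0+V]$.
Since $p_\omega(C-a)=p_{\omega'}(C-a')$, the two prices determine
\[
C=\frac{ap_\omega-a'p_{\omega'}}{p_\omega-p_{\omega'}}
\qquad\text{and}\qquad
\Sigma:=\sum_{\nu\in\Omega}\frac1{C-q(\nu)}=\frac1{p_\omega(C-a)} .
\]
Expand $\Sigma=\sum_{i\ge0}\mu_iC^{-i-1}$, where $\mu_i=\sum_\nu q(\nu)^i$ is an integer.
For $i\le V$,
\[
0\le C^{i+1}\Bigl(\Sigma-\sum_{l<i}\mu_lC^{-l-1}\Bigr)-\mu_i\le\frac{NV^{i+1}}{C-V}\le\frac14 .
\]
So rounding recovers $\mu_0,\dots,\mu_V$ in turn.
Every multiplier used here, and the reciprocal of every divisor, is at most $2^{\mathrm{poly}(m)}$ in absolute value. Polynomially many bits of the prices therefore suffice.
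A Vandermonde system now gives the number of outcomes with each payout, and hence $Z_M(G)$.
\end{proof}

\subsection{General complexity result}

One might hope to avoid this hardness by choosing another cost function.
Call an online algorithm that names a charge for each trade \emph{tracking} if its total revenue is always within $\lambda(m)$ of $\qmax$, for a fixed integer polynomial $\lambda\ge1$.
Every path-independent, arbitrage-free market maker with polynomially bounded loss is tracking.
Indeed, the loss bound keeps the revenue above $\qmax-\lambda(m)$, and if the revenue exceeded $\qmax$, then selling back all the holdings would be an arbitrage.
Any data structure for the oracle also gives a tracking algorithm, by charging the change in $\qmax$.

Say that $\Gamma$ has \emph{base bets} if it contains the payoff $\mathbf 1[x=a]$ for each $a\in D$.
Given a market, nonnegative holdings and $X,Y$, the \emph{cell} $(x,y)$ is the set of outcomes with $\omega_X=x$ and $\omega_Y=y$.
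Let $H(x,y)$ be the maximum of $q$ on that cell, or $-\infty$ if it is empty.
An \emph{interaction} is a $2\times2$ array of cells, at least three of them nonempty, with
\[
H(x,y)+H(x',y')\ne H(x,y')+H(x',y).
\]
The next lemma shows that a failure of balance, which concerns sums, can always be seen in maxima.
\citet{conservative} use a related $2\times2$ criterion, stated for sums, when all unary weights are available.

\begin{lemma}\label{lem:interaction}
If $\Gamma$ has base bets and no market has an interaction, then $\Gamma$ is balanced.
\end{lemma}

\begin{proof}
An array with exactly three nonempty cells is an interaction.
So there is none, and the positive entries of \eqref{eq:matrix} form rectangles that share no row or column.

A \emph{box} is a product $B=\prod_iB_i$ of nonempty subsets of $D$.
Add $\Lambda$ shares of $\mathbf 1[\omega_i=a]$ for every $i$ and every $a\in B_i$.
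For large $\Lambda$, a cell that meets $B$ has maximum $n\Lambda$ plus the maximum of $q$ on its part in $B$.
A cell that misses $B$ has maximum at most $(n-1)\Lambda+\qmax$.
Hence every array of four nonempty cells has the following property.
\begin{quote}
$(*)$ If both cells on one diagonal meet $B$, then all four cells do, and the maxima of $q$ on their parts in $B$ have equal diagonal sums.
\end{quote}

We claim that if all $|B_i|\le2$ and $R=\Omega\cap B$ is nonempty, then $2^q$ is balanced on $R$.
Discard the variables that are constant on $R$, and keep one representative from each group of variables that determine one another on $R$.
Any two representatives take at least three pairs of values, so their four cells are nonempty and $(*)$ applies to them.

Now fix the representatives one at a time.
Suppose that each unfixed representative still takes both of its values.
Then any two of them take both pairs on some diagonal, and so all four pairs by $(*)$.
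Fixing one more, to either value, therefore preserves the supposition.
It follows that the representatives identify $R$ with a full Boolean cube.
Applying $(*)$ to its two-dimensional faces shows that $q$ is affine on the cube.
So the bits are independent under $2^q$.
Each of $X$ and $Y$ reveals a subset of the bits, which proves the claim.

Finally, fix an array of four nonempty cells.
Its determinant in \eqref{eq:matrix} is a signed sum of $2^{q(\omega)+q(\omega')}$ over pairs of outcomes in opposite cells.
Let $\Delta(B)$ be the part of this sum with $\omega,\omega'\in B$.
Suppose that all $|B_i|\le2$.
By $(*)$, either this part has no terms, or all four cells meet $B$ and it vanishes by the claim.
Each pair spans a smallest box, whose sides have size at most two.
M\"obius inversion over sub-boxes shows that the pairs spanning any given box contribute zero.
So the determinant is zero.
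\end{proof}

We reduce from two standard dynamic problems.
The Online Matrix-Vector (OMv) conjecture implies the following for every $\epsilon>0$ \citep{omv}.
After polynomial preprocessing of a bipartite graph with $k$ vertices per side, no algorithm with error probability $1/3$ answers $k$ online queries of the form ``is there an edge between these two vertex sets?'' in total time $O(k^{3-\epsilon})$.

In the existential marked ancestor problem, nodes of a fixed $k$-node tree are marked and unmarked, and a query asks whether a node has a marked ancestor.
On suitable trees, some operation needs $\Omega(\log k/\log\log k)$ probes to memory words of $O(\log k)$ bits \citep{ahr}.

\begin{theorem}\label{thm:all}
Let $\Gamma$ have base bets and not be balanced.
The following hold even when holdings are polynomially bounded.
\begin{enumerate}
\item Under the OMv conjecture, no tracking algorithm has polynomial preprocessing and amortized time $O(m^{1/2-\epsilon})$ per trade, for any $\epsilon>0$.
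\item Unconditionally, every deterministic tracking algorithm with $O(\log m)$-bit words needs $\Omega(\log m/\log\log m)$ memory probes per trade in the worst case.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:interaction}, some market has an interaction.
If one of its cells is empty, name it $(x',y')$.
Glue this market along a bipartite graph with $k$ vertices per side, ignoring isolated vertices, and list all base bets.
Then $m=O(k^2)$.
Choose $\Lambda=O(k^2)$ larger than every glued payout.

Each vertex will be \emph{active} or \emph{idle}.
For $u\in U$, hold $\Lambda$ extra shares of each base bet that spells out $x'$ on the shared variables of $u$ if $u$ is active, and $x$ if it is idle.
Do the same on $U'$ with $y'$ and $y$.
The number $P$ of these extra bets is fixed, and changing the status of a vertex takes $O(1)$ trades.
Let $e$ be the number of edges with both ends active.

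If the cell $(x',y')$ is empty, then all the extra bets can win together exactly when $e=0$.
So $e=0$ if and only if $\qmax\ge\Lambda P$.
Otherwise they can always win together, and summing $H$ over the edges gives
\[
\qmax=\Lambda P+h_0|E|+h_1\sum_{u\in U\text{ active}}\deg u+h_2\sum_{v\in U'\text{ active}}\deg v+h_3e .
\]
Here the $h_i$ are fixed integers, and $h_3\neq0$ is the difference between the diagonal sums.
The degree sums are maintained in constant time.
In both cases $\qmax$ tells us whether $e=0$.
After multiplying all holdings by $3\lambda(m)$, we can read $\qmax$ exactly from the revenue.

Setting up the holdings and answering $k$ edge queries takes $O(k^2)$ trades.
At $O(k^{1-2\epsilon})$ time each, this contradicts the conjecture, which proves the first part.
For the second, let both sides be the nodes of the tree, and join $u$ to $v$ when $u$ is an ancestor of $v$.
Marked nodes are active in $U$, and a query briefly activates one node of $U'$.
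Each operation takes $O(1)$ trades, and the initial state depends only on the fixed tree.
\end{proof}

\section{Updating Prices in Constant Time}\label{sec:constant}

From now on $\Gamma$ is balanced and a market is fixed.
We first find the tables that make up its price distribution, and then show how to maintain them.

\subsection{Partitions of the outcome space}

We treat a partition of $\Omega$ as an equivalence relation and write $[\omega]_\alpha$ for the class of $\omega$.
Write $\alpha\le\beta$ if $\alpha$ refines $\beta$.
The common refinement is $\alpha\wedge\beta$, and the finest common coarsening is $\alpha\vee\beta$.
These represent pooled knowledge and common knowledge.
It will be useful to define the following.
\begin{itemize}
\item $\eta_i$ is the partition by the value of variable $i$, and $\eta_S=\bigwedge_{i\in S}\eta_i$.
\item $\mathbf 1=\eta_\emptyset$ has one class, and $\mathbf 0=\eta_{\{1,\dots,n\}}$ separates all outcomes.
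\item $\cL$ is the closure of $\{\eta_1,\dots,\eta_n,\mathbf 1\}$ under $\wedge$ and $\vee$. It can be exponentially large.
\item $F=e^{q/b}$, and $F[\omega]_\alpha$ is the total weight of $[\omega]_\alpha$.
\end{itemize}

The first lemma extends balance from sets of variables to all of $\cL$.
It removes hidden variables by replicating them, a device from \citet{bd}; see also \citet{ccl}.

\begin{lemma}\label{lem:modular}
Let $\alpha,\beta\in\cL$.
Within a class of $\alpha\vee\beta$, every $\alpha$-class meets every $\beta$-class.
Moreover, for all real holdings and all $\omega$,
\begin{equation}\label{eq:modular}
F[\omega]_{\alpha\wedge\beta}\;F[\omega]_{\alpha\vee\beta}=F[\omega]_\alpha\;F[\omega]_\beta .
\end{equation}
The same identity holds for the weight $F'(\omega)=F[\omega]_\theta$, for any $\theta\in\cL$.
\end{lemma}

\begin{proof}
Call a relation \emph{definable} if it is the projection of some outcome space onto a tuple of variables.
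Nonempty conjunctions and projections of definable relations are definable.
Every member of $\cL$ is definable as a subset of $D^{2n}$, because meets are intersections and joins are finite compositions.

We claim that for any definable $R$, and any real holdings of securities placed on its coordinates, $2^q$ is balanced on $R$.
Let $\nu(a)\ge1$ be the number of outcomes that project to $a\in R$.
Take $s$ copies of the defining market that share the projected variables, and place the securities on those variables.
This shows that $\nu^s2^q$ is balanced on $R$ whenever $s$ and all $w_j$ are positive integers.
The pattern of positive entries in \eqref{eq:matrix} does not depend on $(s,w)$.
Each $2\times2$ minor inside a block is a finite linear combination of exponential functions of $(s,w)$.
It vanishes at all positive integer points, where distinct real exponentials are linearly independent, so it vanishes identically.
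Setting $s=0$ proves the claim.

Apply the claim to $\{(a,\omega,a'):a\mathrel{\alpha}\omega\mathrel{\beta}a'\}$ with weight $F(\omega)$, taking $X$ and $Y$ to be the coordinates of $a$ and $a'$.
The entry at $(a,a')$ is the weight of $[a]_\alpha\cap[a']_\beta$.
So the matrix of weights of intersections of classes is block-rank-one, and its blocks are the classes of $\alpha\vee\beta$.
In a block of rank one, an entry times the block total equals its row sum times its column sum.
This is \eqref{eq:modular}.
For $F'$, use instead the relation
$\{(a,\omega,a',\omega'):a\mathrel{\alpha}\omega\mathrel{\beta}a',\ \omega\mathrel{\theta}\omega'\}$ with weight $F(\omega')$.
\end{proof}

Call $\theta\in\cL\setminus\{\mathbf 1\}$ \emph{prime} if, for $\alpha,\beta\in\cL$, the inequality $\alpha\wedge\beta\le\theta$ implies $\alpha\le\theta$ or $\beta\le\theta$.
Thus two traders can learn a prime by pooling their signals only if one of them already knew it.
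Let $\cP$ be the set of primes.
For $\theta\in\cL$, let $T(\theta)=\{i:\eta_i\le\theta\}$ be the set of variables that each determine $\theta$, and let $\rho(\theta)=\bigwedge_{i\notin T(\theta)}\eta_i$.

\begin{lemma}\label{lem:primes}
A partition $\theta\in\cL$ is prime if and only if $\rho(\theta)\not\le\theta$.
If $\theta$ is prime, then:
\begin{enumerate}
\item every $\alpha\in\cL$ satisfies $\alpha\le\theta$ or $\alpha\ge\rho(\theta)$;
\item $T(\theta)$ is nonempty and $\theta=\bigvee_{i\in T(\theta)}\eta_i$;
\item $\theta^+=\theta\vee\rho(\theta)$ is the least member of $\cL$ strictly above $\theta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\rho=\rho(\theta)$ and $\sigma=\bigvee_{i\in T(\theta)}\eta_i\le\theta$.
The partitions $\alpha$ with $\alpha\le\sigma$ or $\alpha\ge\rho$ include the generators of $\cL$ and are closed under $\wedge$ and $\vee$.
So they include all of $\cL$, which gives item~1.

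Suppose that $\rho\not\le\theta$, so that $\theta\ne\mathbf 1$.
If $\alpha,\beta\not\le\theta$, then $\alpha\wedge\beta\ge\rho$, and so $\alpha\wedge\beta\not\le\theta$.
Hence $\theta$ is prime.
Conversely, a prime above $\rho$ would be above some $\eta_i$ with $i\notin T(\theta)$, which is impossible.

For a prime $\theta$, taking $\alpha=\theta$ above gives $\theta=\sigma$.
Also $T(\theta)\neq\emptyset$, since otherwise $\rho=\mathbf 0\le\theta$.
Item~3 follows from item~1.
\end{proof}

A partition above $\eta_i$ is a partition of the values of variable $i$.
So each variable has $O(1)$ primes above it, there are $O(n)$ primes in all, and each has at most $|D|$ classes.
For a prime $\theta$, define its \emph{table} by
\[
\tau_\theta(\omega)=\frac{F[\omega]_\theta}{F[\omega]_{\theta^+}} .
\]
This conditional price depends only on the $\theta$-class of $\omega$.

The primes need not determine the outcome.
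For example, three bits constrained to have even sum have no primes at all.
The next lemma is the key step. It shows that trading cannot affect what the primes miss.

\begin{lemma}\label{lem:inert}
Suppose that $\theta\in\cL$ is not prime, and that there is a least member $\theta^+$ of $\cL$ strictly above $\theta$.
Then, for all holdings, the $\theta$-classes inside any one $\theta^+$-class have equal weight.
\end{lemma}

\begin{proof}
Choose $\alpha,\beta\not\le\theta$ with $\alpha\wedge\beta\le\theta$.
Let $F'(\omega)=F[\omega]_\theta$, and let $\E_\gamma F'$ be the function that gives the plain average of $F'$ over each $\gamma$-class.
Divide \eqref{eq:modular} for $F'$ by \eqref{eq:modular} for the constant weight.
Since $F'$ is constant on the classes of $\alpha\wedge\beta$, we get
\begin{equation}\label{eq:inert}
F'=\frac{\E_\alpha F'\cdot\E_\beta F'}{\E_{\alpha\vee\beta}F'} .
\end{equation}
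Let $\gamma$ be any of $\alpha$, $\beta$ and $\alpha\vee\beta$.
By Lemma~\ref{lem:modular} for the constant weight, all $\gamma$-classes inside a class of $\gamma\vee\theta$ are divided among the $\theta$-classes in the same proportions.
As $F'$ is constant on $\theta$-classes, $\E_\gamma F'=\E_{\gamma\vee\theta}F'$.
Since $\gamma\not\le\theta$, we have $\gamma\vee\theta\ge\theta^+$.
So the right side of \eqref{eq:inert} is constant on each $\theta^+$-class.
\end{proof}

We now pass through $\cL$ one step at a time.
Dividing the steps into two kinds parallels the use of Boolean and affine quotients of congruence lattices by \citet{bulatov}.

\begin{proposition}\label{prop:factor}
For each $\alpha\in\cL$ there is a positive rational-valued function $c_\alpha$ on $\Omega$, independent of $b$ and of the holdings, such that
\begin{equation}\label{eq:factor}
\frac{F[\omega]_\alpha}{Z}=c_\alpha(\omega)\prod_{\theta\in\cP:\ \theta\ge\alpha}\tau_\theta(\omega).
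\end{equation}
\end{proposition}

\begin{proof}
We use downward induction on $\alpha$.
For $\alpha=\mathbf 1$, take $c_\alpha=1$.
Otherwise choose $\alpha'>\alpha$ with no member of $\cL$ strictly between them.
Choose $\theta\in\cL$ maximal subject to $\theta\ge\alpha$ and $\theta\not\ge\alpha'$.
Then $\theta\wedge\alpha'=\alpha$.
Every member of $\cL$ strictly above $\theta$ is above $\alpha'$, so $\theta^+=\theta\vee\alpha'$ is the least such member.
By \eqref{eq:modular},
\begin{equation}\label{eq:step}
\frac{F[\omega]_\alpha}{F[\omega]_{\alpha'}}=\frac{F[\omega]_\theta}{F[\omega]_{\theta^+}} .
\end{equation}
Suppose that a prime $\pi$ is above $\alpha$ but not above $\alpha'$.
From $\theta\wedge\alpha'\le\pi$ we get $\theta\le\pi$, and maximality gives $\pi=\theta$.

If $\theta$ is prime, it is therefore the only new prime in the product, and \eqref{eq:step} equals $\tau_\theta(\omega)$.
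If $\theta$ is not prime, there is no new prime.
By Lemma~\ref{lem:inert}, \eqref{eq:step} is then the reciprocal of the number of $\theta$-classes in $[\omega]_{\theta^+}$, which we absorb into $c_\alpha$.
\end{proof}

Let $\cP_j$ be the set of primes above $\eta_{S_j}$.
By primality, these are the primes with $T(\theta)\cap S_j\ne\emptyset$.
Hence $|\cP_j|=O(1)$.
Taking $\alpha=\eta_{S_j}$ in \eqref{eq:factor} expresses the joint prices of the variables in $S_j$, and so the price of $\phi_j$, through $O(1)$ table entries.

\subsection{Update after a trade}

Fix a prime $\theta$ and a class $K$ of $\theta^+$.
By Lemma~\ref{lem:modular}, any class of $\rho(\theta)$ inside $K$ meets every $\theta$-class $A\subseteq K$.
So we can choose \emph{witnesses} $\omega^A\in A$, one for each such $A$, that all agree outside $T(\theta)$.

Compare \eqref{eq:factor} for $\alpha=\mathbf 0$ at these witnesses.
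A security with $\theta\notin\cP_j$ has the same payoff at all of them.
A prime $\pi\not\le\theta$ is above $\rho(\theta)$, so $\tau_\pi$ also has the same value at all of them.
Write $\ell_\theta=\log\tau_\theta$.
Since the entries $\tau_\theta(A)$ for $A\subseteq K$ sum to one, we obtain
\begin{align}
u_\theta(A)&:=-\log c_{\mathbf 0}(\omega^A)+\sum_{j:\ \theta\in\cP_j}\frac{w_j\phi_j(\omega^A)}b-\sum_{\pi\in\cP:\ \pi<\theta}\ell_\pi(\omega^A),\label{eq:u}\\
\ell_\theta(A)&=u_\theta(A)-\log\sum_{A'\subseteq K}e^{u_\theta(A')}.\label{eq:l}
\end{align}
Applying \eqref{eq:factor} at one fixed outcome $\omega^\circ$ also gives
\begin{equation}\label{eq:z}
\log Z=-\log c_{\mathbf 0}(\omega^\circ)+\sum_j\frac{w_j\phi_j(\omega^\circ)}b-\sum_{\theta\in\cP}\ell_\theta(\omega^\circ).
\end{equation}
We store the tables $\ell_\theta$, and keep \eqref{eq:u} and \eqref{eq:z} as running sums.

\begin{algorithm}[H]
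\caption{Trade $\Delta$ shares of security $j$}\label{alg:trade}
\begin{algorithmic}[1]
\State Set $w_j\leftarrow w_j+\Delta$.
\State Replace the terms containing $w_j$ in \eqref{eq:z} and in $u_\theta$ for $\theta\in\cP_j$.
\For{$\theta\in\cP_j$, from finer to coarser}
  \State Recompute the table $\ell_\theta$ from \eqref{eq:l}.
  \State Replace the terms containing $\ell_\theta$ in \eqref{eq:z} and in $u_\pi$ for primes $\pi>\theta$.
\EndFor
\State Return $b$ times the change in $\log Z$.
\end{algorithmic}
\end{algorithm}

\textit{Explanation:}
A running sum may have many terms, but replacing one term takes a subtraction and an addition.
The holding $w_j$ appears in \eqref{eq:u} only for primes in $\cP_j$.
Changes pass only from a prime to coarser primes, and every prime coarser than a member of $\cP_j$ is again in $\cP_j$.
So no other table changes.

\begin{theorem}\label{thm:main}
Let $\Gamma$ be balanced.
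After deterministic polynomial-time preprocessing, a structure of $O(m)$ numbers supports each of the following with $O(1)$ arithmetic operations in the worst case:
\begin{enumerate}
\item executing an LMSR trade and computing its cost;
\item computing the LMSR price of a listed security;
\item updating $\qmax$ and $s_{qmax}$ exactly after a trade.
\end{enumerate}
If all $|w_j|\le W$, then numbers of $O(\log(mW(1+1/b)/\epsilon))$ bits keep $\log Z$ and the security prices within $\epsilon$, after any number of trades.
Maintaining $\qmax$ alone needs integers of $O(\log(mW))$ bits.
\end{theorem}

\begin{proof}
Algorithm~\ref{alg:trade} restores \eqref{eq:u}--\eqref{eq:z} by changing $O(1)$ terms.
With \eqref{eq:factor}, this proves items~1 and~2, once the structure has been built.
Each holding and each table entry occurs in $O(1)$ terms, which gives the space bound.

\emph{Preprocessing.}
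Fixing the values of a set $Q$ of variables preserves balance of the constant weight.
Indeed, apart from zero rows and columns, the new matrix for $X,Y$ is a submatrix of the old matrix for $X\cup Q,Y\cup Q$.
So by (F2) we can count, and hence find, outcomes of any market with some variables fixed.

We store a partition above $\eta_i$ as a partition of the values of variable $i$.
It can be compared or joined with $\eta_k$ using the possible value pairs of variables $i$ and $k$.
There are $O(n)$ joins of the $\eta_i$, so we can list them all, and by Lemma~\ref{lem:primes} they include the primes.
For each candidate $\theta$, take two copies of the market that share the variables outside $T(\theta)$.
These tell us which $\theta$-classes are linked by $\rho(\theta)$, which decides primality and gives $\theta^+$.
The witnesses are found by fixing variables.
Finally, counting gives both sides of \eqref{eq:factor} at $w=0$ apart from $c_\alpha$. This determines the required values of $c_{\mathbf 0}$ and $c_{\eta_{S_j}}$.

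\emph{The oracle.}
As $b\to0$, each quantity in \eqref{eq:u}--\eqref{eq:z} has the form $y/b+\log z+o(1)$, with $y$ an integer and $z$ a positive rational.
Adding or subtracting two quantities adds or subtracts their $y$'s and multiplies or divides their $z$'s.
A log-sum-exp keeps the largest $y$ and adds the $z$'s that attain it.
Run Algorithm~\ref{alg:trade} on the pairs $(y,z)$.
The pair for $\log Z$ is $(\qmax,s_{qmax})$, and the $y$'s can be computed without the $z$'s.

\emph{Precision.}
Round every term and every value of \eqref{eq:l} to a multiple of $\xi$ by a fixed rule, and add the rounded terms exactly.
The stored state is then a function of the current holdings alone.
If the tables below $\theta$ have error at most $\xi'$, then $u_\theta$ has error $O(m)(\xi'+\xi)$.
So does $\ell_\theta$, because log-sum-exp is $1$-Lipschitz in the maximum norm.
A chain of primes has length at most $|D|$, since the number of classes falls at each step.
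All errors are therefore at most $m^{O(1)}\xi$, and we take $\xi=\epsilon/m^{O(1)}$.
Finally, $1/N\le c_\alpha\le1$ and $|\ell_\theta|\le\log N+(\qmax-q_{\min})/b$.
So the stored logarithms have size at most $m^{O(1)}(1+W/b)$, and the $y$'s have size at most $m^{O(1)}W$.
\end{proof}

LMSR with $b=1$ is tracking, since its revenue $\log Z-\log N$ is within $n\log|D|$ of $\qmax$.
Together with Theorem~\ref{thm:all}, this gives a characterization that needs no complexity assumption.

\begin{corollary}
Let $\Gamma$ have base bets.
A deterministic tracking algorithm that handles polynomially bounded holdings with $O(1)$ probes to $O(\log m)$-bit words per trade exists if and only if $\Gamma$ is balanced.
\end{corollary}

\section{Pricing Balanced Menus with CLUM}\label{sec:clum}

The weights $1/(C-q(\omega))$ do not factor like those of LMSR.
However, they are close to short positive combinations of LMSR weights, so we can run several copies of Algorithm~\ref{alg:trade} side by side.

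We use the trapezoid rule for $1/x$ as analyzed by \citet{bm}.
Given $x_0>0$, $\kappa\ge1$ and $0<\epsilon'\le1/4$, there are an explicit step $h=\Theta(1/\log(1/\epsilon'))$ and $O(\log(1/\epsilon')\log(\kappa/\epsilon'))$ nodes $s_i>0$, in geometric progression with ratio $e^h$, such that
\begin{equation}\label{eq:expsum}
\Bigl|\,x\sum_ihs_ie^{-s_ix}-1\Bigr|\le\epsilon'\qquad\text{for all }x\in[x_0,\kappa x_0].
\end{equation}

\begin{theorem}\label{thm:clum}
Let $\Gamma$ be balanced, let $0<\epsilon\le1/4$, and fix in advance a bound $V$ on $\qmax-q_{\min}$.
Put $L=\log\frac{V+C_0}{\epsilon C_0}$.
\begin{enumerate}
\item After polynomial preprocessing, a deterministic algorithm maintains an estimate $\hat C$ of the CLUM cost with $|\hat C-C(q)|\le\epsilon C_0$, using $O(L^3)$ arithmetic operations per trade. The estimate depends only on the current holdings.
\item For both CLUM and LMSR, the price of any outcome or listed security can be computed to within $2^{-k}$ in time polynomial in $k$ and the input length.
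\end{enumerate}
\end{theorem}

\begin{proof}
Let $\delta(\omega)=\qmax-q(\omega)\in[0,V]$, and let $\E$ denote the uniform average over $\Omega$.
By \eqref{eq:clum}, the gap $g=C(q)-\qmax\in(0,C_0]$ is the root of
\[
\Phi(t)=\E\log\frac{t+\delta}{C_0}.
\]
Apply \eqref{eq:expsum} on $[\epsilon C_0,V+C_0]$ with $\epsilon'=\epsilon/(2L)$, which uses $O(L^2)$ nodes.
Divide it by $x$, integrate from $C_0$ to $t+\delta$, and average.
For $t\in[\epsilon C_0,C_0]$, this gives
\[
\Bigl|\Phi(t)-h\sum_i\bigl(e^{-s_iC_0}-e^{-s_it}\,\E e^{-s_i\delta}\bigr)\Bigr|\le\frac\epsilon2 .
\]
Here $\E e^{-s_i\delta}=e^{-s_i\qmax}Z_i/N$, where $Z_i$ is the LMSR partition function at $b=1/s_i$.
By Theorem~\ref{thm:main}, we can maintain $\qmax$ and all the $\log Z_i$ with $O(L^2)$ operations per trade.
Accuracy $\epsilon/\mathrm{poly}(L)$ in these values lets us evaluate $\Phi$ to within $\epsilon$.

The geometric mean $C_0e^{\Phi(t)}$ of $t+\delta$ has derivative $C_0e^{\Phi(t)}\,\E[1/(t+\delta)]$, which is at least $1$ by the AM--GM inequality.
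Hence $\Phi(t)\ge\log(1+2\epsilon)>\epsilon$ when $t\ge g+2\epsilon C_0$, and $\Phi(t)\le\log(1-2\epsilon)<-\epsilon$ when $t\le g-2\epsilon C_0$.
So $O(\log(1/\epsilon))$ steps of bisection on $[\epsilon C_0,C_0]$ find $g$ to within $3\epsilon C_0$.
This includes the case $g<\epsilon C_0$.
Replacing $\epsilon$ by $\epsilon/3$ proves item~1.

For LMSR, item~2 follows by entering the holdings as $d$ trades.
For CLUM, let $\gamma=\epsilon/N$.
Use item~1 to find $g$ to within $\epsilon\gamma$, and let $\tilde g$ be the larger of this estimate and $\gamma$.
If $g>2\gamma$, then replacing $g$ by $\tilde g$ changes each weight $1/(g+\delta)$ by a factor $1\pm O(\epsilon)$.
If $g\le2\gamma$, then $g,\tilde g\le3\gamma$.
As $\delta$ is an integer, both price distributions then put mass at most $3\epsilon$ outside the maximizers, and both are uniform on the maximizers.
In either case the prices change by $O(\epsilon)$.

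Finally, \eqref{eq:expsum} expresses $\E[1/(\tilde g+\delta)]$ and $\E[\phi_j/(\tilde g+\delta)]$, up to relative error $\epsilon'$, as positive combinations of $\E e^{-s_i\delta}$ and $\E[\phi_je^{-s_i\delta}]$.
The second of these is the first times an LMSR price.
This gives the price of every outcome and every listed security.
With $\epsilon=\Theta(2^{-k})$, the number of nodes and all word lengths are polynomial.
\end{proof}

When the holdings, $C_0$ and $1/\epsilon$ are polynomial in $m$, item~1 takes $\mathrm{polylog}(m)$ bit operations per trade.

\textit{Preserving the loss bound.}
Charging the change in $\hat C$ is exactly path independent, because $\hat C$ depends only on the holdings.
The charges telescope, so the revenue is always within $2\epsilon C_0$ of that of exact CLUM.
The loss is therefore at most $(1+2\epsilon)C_0$, for any number of trades that respect the bound $V$.

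\section{Conclusion and Future directions}

For a fixed finite menu and the uniform prior, CLUM and LMSR have no intermediate level of difficulty.
Either pricing an outcome is \#P-hard, or the market can be preprocessed so that a trade touches a bounded number of tables in each of a few LMSR copies.
With base bets, and under the OMv conjecture, the same condition decides whether the oracle, or any path-independent arbitrage-free market maker with polynomially bounded loss, can run in polylogarithmic time.

\paragraph{Future directions}
Finite menus allow arbitrary scopes over a fixed domain.
They do not cover markets such as intervals and tournaments, where the domain grows or the scopes are restricted, and a classification that includes those remains to be found.
Our data structure also takes the logical constraints as fixed, so it would be useful to know the cost of adding variables and constraints during trading.
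Finally, Theorem~\ref{thm:all} does not apply to market makers that charge a fee per share.
A small fee might allow fast trading on more menus.

\end{document}
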